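# Polynomial and exponential fluctuation bounds for strongly pseudomonotone equilibrium problems and viscosity approximation in Hilbert and Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A viscosity method selects a point of a solution set by solving a second equilibrium problem over that set. Norm convergence to this point has no uniform rate, so we count $\varepsilon$-fluctuations instead. Consider a $\gamma$-strongly pseudomonotone bifunction with convex, lower semicontinuous sections on a Hadamard space, and its equilibria on decreasing closed convex sets with a common point. Under the Lipschitz-type condition with constant $\lambda$, we prove that they fluctuate $O(\varepsilon^{-175\kappa})$ times, where $\kappa=\max\{1,\lambda/\gamma\}$. If instead the sections are uniformly Lipschitz, the bound is $\exp O(\varepsilon^{-1}\log\varepsilon^{-1})$, and $\exp O(\varepsilon^{-1})$ in Hilbert space.

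In Hilbert space, under mild continuity assumptions, the same bounds hold for an algorithm that solves the equilibrium problem over the fixed point set of a quasi-nonexpansive mapping. There both bounds are optimal among deterministic strongly convergent methods, up to an absolute factor in the exponent, and no polynomial bound survives a weakening of the modulus in the Lipschitz-type condition. Finally, on bounded closed convex subsets of any Hadamard space, Moudafi's iteration with a nonexpansive mapping, a $\xi$-contraction and weights $1/(n+1)$ has a polynomial fluctuation bound, with an exponent of the optimal order $1/(1-\xi)$.

**Keywords** Equilibrium problem · Pseudomonotone bifunction · Lipschitz-type condition · Viscosity approximation · Fluctuation bound · Hadamard space

**Mathematics Subject Classification** 47H05 · 47H10 · 47J25 · 53C23

## 1 Introduction

In what follows, $\mathcal H$ is a real Hilbert space, $(X,d)$ is a Hadamard space, and $\mathcal K$ is a nonempty closed convex subset of one of them. The fixed point set of a mapping $S$ on $\mathcal K$ is denoted by $\Lambda$.

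For nonexpansive $S$ and a contraction $\phi$ with constant $\xi$, Moudafi [17] introduced the iteration

$$u_{n+1}=\psi_n\phi(u_n)+(1-\psi_n)Su_n. \tag{1.1}$$

Husain and Asad [11] combined (1.1) with the extragradient method of Hieu, Quy and Vy [10]. They obtained strong convergence to a common solution of a fixed point problem and a pseudomonotone equilibrium problem satisfying Mastroeni's Lipschitz-type condition [16].

The limit in both theorems solves a problem of the following form:

$$\text{find } \mathfrak z\in\Lambda \text{ such that } g(\mathfrak z,v)\ge0\quad\forall v\in\Lambda. \tag{1.2}$$

There $g(u,v)=\langle u-\phi(u),v-u\rangle$. In the setting of [11], the role of $S$ is played by a short extragradient step followed by the given mapping. We study (1.2) for a general strongly pseudomonotone $g$, and we do not assume that $\Lambda$ contains an equilibrium of $g$ on $\mathcal K$.

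One would like to know what such strong convergence theorems guarantee quantitatively. Computable rates do not exist in general [18]. A natural substitute, familiar from ergodic theory, is a bound on the number of jumps of size $\varepsilon$ [1, 14]. For viscosity methods, Körnlein [15], Kohlenbach and Pinto [13], and Firmino and Leuştean [7] obtained rates of metastability, which are in general a weaker kind of information.

The closest polynomial estimates that we know come from finite element theory. Following Feischl [5], Feischl and Niederkofler [6] treated strongly monotone Lipschitz equations on nested subspaces of a Hilbert space. They showed that $N$ consecutive squared Galerkin increments sum to $O(N^{1-\delta})$ for some $\delta>0$. A pseudomonotone bifunction need not come from a Lipschitz or monotone operator, and a Hadamard space has no linear structure.

We show that the Lipschitz-type condition is the dividing line for polynomial bounds. Assume that $g$ is strongly pseudomonotone, with convex, lower semicontinuous sections.

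* With the Lipschitz-type condition, equilibria on nested convex sets with a common point fluctuate polynomially often in every Hadamard space (Theorem 3.1).
* With Lipschitz sections in its place, there is an exponential bound (Theorem 3.2). It rests on a separation inequality for convex hulls in Hadamard spaces (Lemma 3.2).
* In Hilbert space, under mild continuity assumptions, one algorithm for (1.2) attains both bounds without knowing any constants (Theorem 3.3). No deterministic strongly convergent method improves their order, and any weaker modulus destroys polynomial bounds (Theorem 5.1).

The same technique gives a polynomial bound for (1.1), with $\psi_n=1/(n+1)$ and nonexpansive $S$, in Hadamard spaces (Theorem 4.1). We do not determine the best absolute constants in the exponents, nor whether the logarithm in Theorem 3.2 is needed outside Hilbert space.

Section 2 collects definitions and tools. Section 3 contains the algorithm and the upper bounds, Sect. 4 the applications, and Sect. 5 the examples and lower bounds.

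## 2 Preliminaries

A Hadamard space is a complete geodesic metric space in which

$$d^2((1-t)x\oplus ty,v)\le(1-t)d^2(x,v)+td^2(y,v)-t(1-t)d^2(x,y). \tag{2.1}$$

Here $(1-t)x\oplus ty$ is the point at fraction $t$ of the geodesic from $x$ to $y$. Every Hilbert space is a Hadamard space. By *hull* we mean closed convex hull. Logarithms are natural.

**Definition 2.1** The number $N_\varepsilon(x)$ of $\varepsilon$-fluctuations of a sequence $(x_n)$ is the supremum of all $N$ for which there are indices $m_1<n_1\le m_2<n_2\le\dots\le m_N<n_N$ with $d(x_{m_i},x_{n_i})\ge\varepsilon$ for every $i$.

If the indices split into $P$ intervals, on each of which all distances are less than $\varepsilon$, then $N_\varepsilon\le P-1$. Conversely, a greedy choice splits the indices into at most $N_\varepsilon+1$ intervals, on each of which the sequence stays in an open ball of radius $\varepsilon$. A sequence is Cauchy exactly when every $N_\varepsilon$ is finite. To bound $N_\varepsilon$, it suffices to treat finite initial segments.

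**Lemma 2.1** [2] *In a Hadamard space,*

$$d^2(x,y')+d^2(x',y)-d^2(x,y)-d^2(x',y')\le2d(x,x')d(y,y'), \tag{2.2}$$

$$d((1-t)x\oplus ty,(1-t)x'\oplus ty')\le(1-t)d(x,x')+td(y,y'). \tag{2.3}$$

*Let $h$ be real, convex and lower semicontinuous on a nonempty closed convex set $C$, and let $u\in X$. Then $\varphi=h+d^2(u,\cdot)$ has a unique minimizer $p$ on $C$, and*

$$\varphi(v)\ge\varphi(p)+d^2(p,v)\quad\forall v\in C. \tag{2.4}$$

**Lemma 2.2** *Let a finite set $Z\subset X$ have circumcenter $c$ and circumradius $r$. Then*

$$\max_{z\in Z}d^2(v,z)\ge r^2+d^2(v,c)\quad\forall v\in X, \tag{2.5}$$

*and $c$ lies in the hull of $\{z\in Z:d(c,z)=r\}$.*

*Proof* Apply (2.1) on the geodesic from $c$ to $v$, take the maximum over $Z$, and let $t\downarrow0$. This gives (2.5). If $c$ were outside the stated hull, a short step towards its projection onto that hull would reduce the distance to every farthest point. It would therefore reduce the radius. □

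**Lemma 2.3** *Let $\psi_j=1/(j+1)$, $0<\sigma\le1$ and $a_j,\beta\ge0$. If $a_{j+1}\le(1-\sigma\psi_j)a_j+\beta\psi_j$ for $m\le j<n$, then*

$$a_n\le a_m(\psi_n/\psi_m)^\sigma+\beta/\sigma.$$

*Proof* Iterate the inequality for $a_j-\beta/\sigma$, and use $\sum_{j=m}^{n-1}\psi_j\ge\log(\psi_m/\psi_n)$. □

**Assumption 2.1** The bifunction $g:\mathcal K\times\mathcal K\to\mathbb R$ satisfies:

(G1) $g(u,u)=0$, and each section $g(u,\cdot)$ is convex and lower semicontinuous.

(G2) For some $\gamma>0$, $g(u,v)\ge0$ implies $g(v,u)\le-\gamma d^2(u,v)$.

The following conditions are imposed only where stated.

(G3) Each $g(\cdot,v)$ is upper semicontinuous in the metric topology.

(L) $g(u,w)\le g(u,v)+g(v,w)+\lambda d^2(u,v)+\lambda d^2(v,w)$ for all $u,v,w\in\mathcal K$.

(B) Every section $g(u,\cdot)$ is $M$-Lipschitz.

Condition (L) is the Lipschitz-type condition. When it holds, we put $\kappa=\max\{1,\lambda/\gamma\}$. For $w\in\mathcal K$, define $R(w)\ge0$ by

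$$R(w)^2=\sup_{v\in\mathcal K}\Big\{-\frac2\gamma g(w,v)-d^2(w,v)\Big\}.$$

This number is finite by Lemma 2.1. If $g(w,\cdot)$ is $M$-Lipschitz, then $R(w)\le M/\gamma$.

**Definition 2.2** An *equilibrium chain* consists of closed convex sets $\mathcal K\supset C_0\supset C_1\supset\cdots$ and points $z_k\in C_k$ with $g(z_k,\cdot)\ge0$ on $C_k$.

By (G2) and the definition of $R$, every such chain satisfies

$$g(w,z_k)\le-\gamma d^2(w,z_k),\qquad d(w,z_k)\le R(w)\qquad\forall w\in C_k. \tag{2.6}$$

**Lemma 2.4** *In Hilbert space, under* (G1)–(G3)*, $g$ has exactly one equilibrium on each nonempty closed convex $C\subset\mathcal K$.*

*Proof* For bounded $C$, existence under (G1), (G3) and pseudomonotonicity is due to Bianchi and Schaible [4]. In general, fix $w\in C$ and solve the problem on the part of $C$ within distance $R(w)+1$ of $w$. By (2.6), the solution is interior to that ball, so by convexity it is an equilibrium on $C$. Uniqueness follows from (G2). □

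## 3 Main results

Assumption 2.1 is in force throughout this section. Our method for (1.2) in Hilbert space uses the cuts of the shrinking projection method [19].

**Algorithm 1**

**Initialization:** Put $C_0=\mathcal K$ and $n=0$.

**Step 1:** Let $u_n$ be the equilibrium of $g$ on $C_n$.

**Step 2:** Put $C_{n+1}=\{v\in C_n:\|Su_n-v\|\le\|u_n-v\|\}$, increase $n$ by one, and return to Step 1.

The iterates form an equilibrium chain. We estimate such chains in an arbitrary Hadamard space.

For a finite sequence $(z_k)$ and an interval $I$ of indices, let $c_I$ and $r_I$ be the circumcenter and circumradius of $\{z_k:k\in I\}$. The next lemma charges each movement of the center to a decrease of the radius, a device also used in the theory of core-sets [3].

**Lemma 3.1** *Let $b,\rho>0$, and let $P\ge2$ be an integer. Suppose that certain pairs $(I,h)$, with $h\ge0$, are called admissible, and that each admissible pair with $r_I\ge\rho$ has two properties:*

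(a) *$r_I^2\le bh$;*

(b) *$I$ splits into at most $P$ intervals $J$, and for each of them either $J$ is a singleton or $(J,h/2+d^2(c_I,c_J))$ is admissible.*

*Then, for every admissible $(I,h)$, the interval $I$ splits into at most*

$$P\max\{1,(r_I^2+h)/\rho^2\}^{(2b+2)\log P}$$

*intervals of circumradius less than $\rho$.*

*Proof* Put $\Phi=r_I^2+h$. By (2.5), $r_J^2+d^2(c_I,c_J)\le r_I^2$. By (a), $h\ge\Phi/(b+1)$. Hence, for each admissible pair produced by (b), the new value of $\Phi$ is at most

$$r_I^2+\frac h2\le\Big(1-\frac1{2b+2}\Big)\Phi.$$

Split every interval of radius at least $\rho$, and repeat. After $k$ rounds there are at most $P^k$ intervals. None has radius at least $\rho$ once $e^{-k/(2b+2)}\Phi<\rho^2$. □

**Theorem 3.1** *Assume* (L)*. Let $(C_k,z_k)$ be an equilibrium chain in a Hadamard space, and let $w_*\in\bigcap_kC_k$. Then*

$$N_\varepsilon(z)\le\big(3R(w_*)/\varepsilon\big)^{175\kappa}\quad\forall\varepsilon>0. \tag{3.1}$$

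*Proof* Put $f=g/(8\kappa\gamma)$, which satisfies (L) with constant $1/8$. For $I=[i,j]$, $u\in X$ and $w\in C_j$, define

$$\varphi_{u,w}(v)=f(w,v)+d^2(u,v),\qquad H_I(u,w)=\varphi_{u,w}(w)-\min_{C_i}\varphi_{u,w}\ge0.$$

Thus $w$ is taken from the smallest set of the block and tested against the largest one. Call $(I,h)$ admissible if $H_I(c_I,w)\le2h$ for some $w\in C_j$.

*Step 1: moving $u$.* Let $H=H_I(u,w)$ and $s=d(u,u')$, and let $p$ minimize $\varphi_{u,w}$ on $C_i$. By (2.4), $d^2(p,w)\le H$. For $v\in C_i$, (2.2) and (2.4) give

$$\begin{aligned}
\varphi_{u',w}(w)-\varphi_{u',w}(v)&\le\varphi_{u,w}(w)-\varphi_{u,w}(v)+2s\,d(w,v)\\
&\le H-d^2(p,v)+2s\big(\sqrt H+d(p,v)\big)\le(\sqrt H+s)^2.
\end{aligned}$$

Therefore

$$H_I(u',w)\le2H_I(u,w)+2d^2(u,u'). \tag{3.2}$$

*Step 2: splitting $I$.* Let $m_k$ be the minimum of $\varphi_{u,w}$ on $C_k$, attained at $p_k$. Then $m_i\le\dots\le m_j\le m_i+H$. So $I$ splits into at most ten intervals $J=[k,l]$ with $m_l-m_k\le H/10$. For such a $J$, put $w'=p_l\in C_l$. By (2.4),

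$$d^2(w,w')\le H,\qquad d^2(p_k,w')\le H/10.$$

For $v\in C_k$, condition (L) at the points $w,w',v$ yields

$$\begin{aligned}
\varphi_{u,w'}(w')-\varphi_{u,w'}(v)&\le\varphi_{u,w}(w')-\varphi_{u,w}(v)+\tfrac18d^2(w,w')+\tfrac18d^2(w',v)\\
&\le\frac H{10}-d^2(p_k,v)+\frac H8+\frac14\Big(\frac H{10}+d^2(p_k,v)\Big)\le\frac H4.
\end{aligned}$$

Thus $H_J(u,w')\le H/4$. If $u=c_I$ and $H\le2h$, then (3.2) gives $H_J(c_J,w')\le h+2d^2(c_I,c_J)$. This is property (b), with $P=10$.

*Step 3: bounding the radius.* Let $s=d(c_I,w)$. If $k\in I$ and $d(c_I,z_k)=r_I$, then (2.6) gives

$$f(w,z_k)\le-(r_I-s)_+^2/(8\kappa).$$

By Lemma 2.2 and (G1), the same bound holds for $f(w,c_I)$, and $c_I\in C_i$. Consequently,

$$H_I(c_I,w)\ge s^2-f(w,c_I)\ge s^2+\frac{(r_I-s)_+^2}{8\kappa}\ge\frac{r_I^2}{1+8\kappa}.$$

This is property (a), with $b=2+16\kappa$.

*Step 4: counting.* Put $R=R(w_*)$. By (2.6), we may assume $\varepsilon\le2R$. Let $I$ be a finite initial segment. The definition of $R$ gives $H_I(w_*,w_*)\le R^2/16$. By (3.2), $(I,h)$ is admissible with $h=R^2/16+d^2(w_*,c_I)$. By (2.5) and (2.6), $r_I^2+h\le17R^2/16$.

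Apply Lemma 3.1 with $\rho=\varepsilon/2$. Since $2(2b+2)\log10\le76\kappa\log10<175\kappa$, we obtain

$$N_\varepsilon(z)\le10\big(\sqrt{17}\,R/(2\varepsilon)\big)^{175\kappa}\le(3R/\varepsilon)^{175\kappa}.\qquad\square$$

Without (L), we use sequences whose initial and final hulls stay apart, as in James's criterion for reflexivity [12]. The Hilbert space case of the next lemma is known; compare [8]. For the general case, we combine circumcenters with a geodesic form of Gilbert's nearest point iteration [9].

**Lemma 3.2** *Let $x_1,\dots,x_N$, with $N\ge2$, lie in a ball of radius $\rho$ in a Hadamard space. Suppose that, for every $k<N$, the hulls of $\{x_j:j\le k\}$ and $\{x_j:j>k\}$ are at distance at least $m>0$. Then, for an absolute constant $C$,*

$$\log N\le C\frac\rho m\log\Big(2+\frac\rho m\Big).$$

*In Hilbert space, $\log N\le1+2\pi\rho/m$.*

*Proof* Normalize $\rho=1$, so that $m\le2$. Put

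$$T=\lceil64/m\rceil,\qquad L=2\lceil4/m\rceil\lceil1/m\rceil+1.$$

For the first claim, it suffices to rule out $N\ge L^{2T}+2$.

We maintain an interval $I$, a point $a$ in the hull of the terms before $I$, and a point $b$ in the hull of the terms after $I$. Thus $\ell=d(a,b)$ always lies in $[m,2]$. Initially $a=x_1$, $b=x_N$, and $I\subset[2,N-1]$ has $L^{2T}$ elements.

Split $I$ into $L$ equal intervals, with circumcenters $c_i$ and circumradii $r_i$. By (2.5),

$$d^2(c_I,c_i)\le e_i:=r_I^2-r_i^2\le1.$$

The function $\chi=d^2(a,\cdot)-d^2(b,\cdot)$ is $2\ell$-Lipschitz by (2.2). Hence the numbers $\chi(c_i)$ lie in an interval of length $4\ell$. By the pigeonhole principle, there are $i<j<k$ whose values of $e$ differ by at most $m$ and whose values of $\chi$ differ by at most $m\ell\le\ell^2$. In particular,

$$d^2(c_i,c_k)\le G:=4(e_j+m).$$

Replace $I$ by its $j$th part, and put $a'=(1-t)a\oplus tc_i$ and $b'=(1-t)b\oplus tc_k$. These points lie in the required hulls. Three applications of (2.1) give

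$$\begin{aligned}
d^2(a',b')&\le(1-t)^2\ell^2+t^2d^2(c_i,c_k)+t(1-t)\big(\chi(c_k)-\chi(c_i)\big)\\
&\le(1-t)\ell^2+t^2G.
\end{aligned}$$

With $t=\ell^2/(2(G+\ell^2))$, this is at most $\ell^2-\ell^4/(4(G+\ell^2))$. So the step increases $\ell^{-2}$ by at least $1/(4(G+\ell^2))$.

Each increase is at least $1/64$, so $\ell^2\le m$ after $T$ steps. Each of the next $T$ steps then increases $\ell^{-2}$ by at least $1/(16e_j+20m)$. The selected numbers $e_j$ telescope to a sum of at most one. By the Cauchy–Schwarz inequality, the total increase is at least

$$\frac{T^2}{16+20mT}\ge\frac T{21m}>\frac1{m^2}.$$

This contradicts $\ell\ge m$.

In Hilbert space, center the ball at the origin. Choose unit vectors $y_k$ and numbers $|a_k|\le1$ such that $\langle y_k,x_j\rangle-a_k$ is at least $m/2$ for $j>k$ and at most $-m/2$ for $j\le k$. Hilbert's inequality says that the matrix with off-diagonal entries $1/(j-k)$ and zero diagonal has norm at most $\pi$. Summing over $j\ne k$ in $[1,N-1]$ therefore gives

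$$m(N-1)(\log N-1)\le\sum_{j\ne k}\frac{\langle y_k,x_j\rangle-a_k}{j-k}\le2\pi(N-1).\qquad\square$$

**Theorem 3.2** *Assume* (B)*. Every equilibrium chain in a Hadamard space satisfies*

$$N_\varepsilon(z)\le\exp\Big(C\frac M{\gamma\varepsilon}\log\Big(2+\frac M{\gamma\varepsilon}\Big)\Big)\quad\forall\varepsilon>0, \tag{3.3}$$

*where $C$ is an absolute constant. In Hilbert space, the logarithmic factor can be omitted.*

*Proof* Put $R=M/\gamma$. By (2.6), the chain has diameter at most $R$, so assume $\varepsilon\le R$.

Consider a finite interval on which the chain lies in a ball of radius $2\rho\le R$. Take $N$ fluctuations $(m_i,n_i)$ of size $\rho$ in that interval, and let $x_i$ be the midpoint of $z_{m_i}$ and $z_{n_i}$. Fix $k<N$ and put $v=z_{n_k}$. For $i\le k$, convexity and (2.6) give

$$g(v,x_i)\le-\frac\gamma2\big(d^2(v,z_{m_i})+d^2(v,z_{n_i})\big)\le-\frac{\gamma\rho^2}4.$$

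This bound extends to the hull of $x_1,\dots,x_k$. The hull of the remaining midpoints lies in $C_{n_k}$, where $g(v,\cdot)\ge0$. By (B), the two hulls are at distance at least $\rho^2/(4R)$. Lemma 3.2 gives

$$\log(N+1)\le C'\frac R\rho\log\Big(2+\frac R\rho\Big),$$

with $C'$ absolute, and without the last factor in Hilbert space.

Taking $N$ maximal, we can split the interval into at most $N+1$ intervals lying in open balls of radius $\rho$. Do this successively for $\rho=R/2,R/4,\dots$, and stop as soon as $2\rho\le\varepsilon$. The logarithms of the branching numbers are dominated by a geometric series, which proves (3.3). □

**Theorem 3.3** *Let $\mathcal K\subset\mathcal H$, and assume* (G3) *and either* (L) *or* (B)*. Let $S:\mathcal K\to\mathcal H$ be quasi-nonexpansive, with $w_*\in\Lambda$. Suppose that $x_n\to x$ and $x_n-Sx_n\to0$ imply $x\in\Lambda$. Then Algorithm 1 converges strongly to the unique solution of* (1.2)*. Its iterates satisfy* (3.1) *under* (L)*, and* (3.3) *without the logarithmic factor under* (B)*.*

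*Proof* Each $C_n$ is closed and convex and contains $\Lambda$, so the iterates exist by Lemma 2.4. Theorems 3.1 and 3.2 give the fluctuation bounds. Hence $u_n$ converges in norm to some $\mathfrak z$.

Since $u_{n+1}\in C_{n+1}$, we have $\|Su_n-u_n\|\le2\|u_{n+1}-u_n\|\to0$, so $\mathfrak z\in\Lambda$. For $v\in\Lambda$, (G3) gives $g(\mathfrak z,v)\ge\limsup g(u_n,v)\ge0$. Uniqueness follows from (G2). □

## 4 Applications

**Application to an explicit extragradient method**

Under (L), one extragradient step can replace the subproblem in Algorithm 1.

**Corollary 4.1** *Assume the hypotheses of Theorem 3.1 with* (L)*. Let $\tau=1/(4\kappa\gamma)$, $u_0\in C_0=\mathcal K$, and*

$$\begin{aligned}
w_n&=\arg\min_{v\in C_n}\{2\tau g(u_n,v)+\|u_n-v\|^2\},\\
u_{n+1}&=\arg\min_{v\in C_n}\{2\tau g(w_n,v)+\|u_n-v\|^2\},\\
C_{n+1}&=\{v\in C_n:\|Su_{n+1}-v\|\le\|u_{n+1}-v\|\}.
\end{aligned}$$

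*Then $u_n$ converges strongly to the solution of* (1.2)*, and $N_\varepsilon(u)\le C\varepsilon^{-175\kappa}\log(2/\varepsilon)$ for $0<\varepsilon\le1$. Here $C$ depends only on $\kappa$, $R(w_*)$ and $\|u_0-w_*\|$.*

*Proof* Let $z_n$ be the equilibrium on $C_n$. Two applications of (2.4), followed by (L) and (2.6), give the usual extragradient estimate

$$\|u_{n+1}-z_n\|^2\le\|u_n-z_n\|^2-\tfrac12\|u_n-w_n\|^2-\tfrac1{2\kappa}\|w_n-z_n\|^2\le\theta^2\|u_n-z_n\|^2,$$

where $\theta^2=1-1/(2+2\kappa)$. So $e_n=\|u_n-z_n\|$ satisfies $e_{n+1}\le\theta e_n+\|z_{n+1}-z_n\|$. It is bounded in terms of the stated quantities, and it tends to zero because $z_n$ converges. The limit is identified as in Theorem 3.3.

Put $\delta=(1-\theta)\varepsilon/16$. Split the indices into at most $N_\delta(z)+1$ intervals on which $(z_n)$ has diameter at most $2\delta$. After the first $O(\log(2/\varepsilon))$ terms of each interval, $e_n\le\varepsilon/4$, so the remaining $u_n$ have diameter less than $\varepsilon$. Now apply (3.1). □

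**Application to viscosity approximation in Hadamard spaces**

The next result concerns (1.1) itself, with the weights used in the example of [11]. No cuts are stored.

**Theorem 4.1** *Let $\mathcal K\subset X$ have diameter at most $D$. Let $S:\mathcal K\to\mathcal K$ be nonexpansive, and let $\phi:\mathcal K\to\mathcal K$ be a contraction with constant $\xi\in[0,1)$. For $u_0\in\mathcal K$, define*

$$u_{n+1}=\psi_n\phi(u_n)\oplus(1-\psi_n)Su_n,\qquad\psi_n=1/(n+1).$$

*Then, for an absolute constant $C$ and all $0<\varepsilon\le D$,*

$$N_\varepsilon(u)\le\Big(\frac{2D}{(1-\xi)\varepsilon}\Big)^{C/(1-\xi)}. \tag{4.1}$$

*Proof* Normalize $D=1$, so that every $d^2(x,\cdot)$ is $2$-Lipschitz on $\mathcal K$. Put

$$\sigma=1-\xi,\qquad\rho=\sigma\varepsilon^2/200,\qquad\eta=\rho^{3/\sigma},\qquad t_k=\eta^k.$$

Then $96\eta\le\sigma\rho^2$ and $(2\eta/\rho)^\sigma\le\rho$.

For $k\ge1$ and $y\in\mathcal K$, let $Q_ky$ be the fixed point of $x\mapsto t_ky\oplus(1-t_k)Sx$. Let $z_k$ be the fixed point of $x\mapsto t_k\phi x\oplus(1-t_k)Sx$. Both maps are contractions by (2.3). We have $z_k=Q_k\phi z_k$ and $d(Q_ky,SQ_ky)\le t_k$.

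For $x=Q_ky$ and $v\in\mathcal K$, apply (2.1) to $d^2(x,Sv)$. Since $d(Sx,Sv)\le d(x,v)$ and $(1-t_k)d^2(y,Sx)\ge d^2(y,x)$, we obtain

$$d^2(y,x)+d^2(x,v)-d^2(y,Sv)\le\frac{d^2(x,v)-d^2(x,Sv)}{t_k}. \tag{4.2}$$

In particular,

$$d^2(y,Q_ky)+d^2(Q_ky,v)\le d^2(y,v)+4\eta\quad\text{if }v=Q_my',\ m>k. \tag{4.3}$$

*Step 1: the points $z_k$.* Put $\Theta_k(y)=d^2(y,Q_ky)$, and let $H_J(y)$ be the oscillation of $\Theta_k(y)$ over $k\in J$. For $J=[i,j]$, write $J^\circ=[i+1,j-1]$ and $J^+=[i-1,j+1]$.

Fix $y,y'\in\mathcal K$. Put $s=d(y,y')$, $H=H_J(y)$, $p=Q_iy$ and $p'=Q_jy$. For $k\in J^\circ$ and $x=Q_ky'$, (2.2) and (4.3) give

$$d^2(y',p')-d^2(y',x)\le H+4\eta-d^2(p,x)+2s\,d(p',x). \tag{4.4}$$

By (4.3), the left side is at least $d^2(x,p')-4\eta$. Hence

$$d^2(p,Q_ky')\le H+8\eta+s^2. \tag{4.5}$$

Again by (4.3), the left side of (4.4) is at least $\Theta_m(y')-\Theta_k(y')-4\eta$ for every $m\in J^\circ$, and $d^2(p,p')\le H+4\eta$. Hence

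$$H_{J^\circ}(y')\le\big(\sqrt{H+4\eta}+s\big)^2+4\eta\le2H+2s^2+12\eta. \tag{4.6}$$

For $\min I\ge2$, call $(I,h)$ admissible if $H_{I^+}(\phi c_I)\le2h+40\eta$. Apply (4.5) with $J=I^+$, $y=\phi c_I$ and $y'=\phi z_k$, for each $k\in I$. It gives

$$r_I^2\le2h+48\eta+\xi^2r_I^2.$$

If $r_I\ge\rho$, this implies $r_I^2\le4h/\sigma$, which is property (a) of Lemma 3.1.

By (4.3), $\Theta_k(\phi c_I)$ stays within $4\eta$ of its running maximum. So $I^+$ splits into at most four intervals, with oscillation at most $H_{I^+}(\phi c_I)/4+4\eta$ on each. Detach the first two and last two indices of each interval as singletons. Every remaining interval $J$ lies in $I$, and (4.6) gives

$$H_{J^+}(\phi c_J)\le h+40\eta+2d^2(c_I,c_J).$$

This is property (b), with $P=20$. Every $(I,1)$ with $\min I\ge2$ is admissible. Lemma 3.1 therefore splits any finite interval $[2,k_*]$ into at most

$$\Pi=20(2/\rho^2)^{30/\sigma}$$

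intervals on which $(z_k)$ has diameter less than $2\rho$.

*Step 2: comparison with the iterates.* The blocks $B_k=\{n:t_{k+2}<\psi_n\le t_{k+1}\}$, for $k\ge-1$, partition the indices $n\ge0$. Call $B_k$ *regular* if $k$ and $k+3$ lie in the same interval from Step 1. For a regular block, put

$$x=z_k,\quad x'=z_{k+3},\quad t=t_k,\quad A_n=d^2(u_n,x),\quad e_n=d^2(u_n,x').$$

Consider any $n$ with $t_{k+3}/\rho\le\psi_n\le\rho t$. Since $d(x,x')\le2\rho$ and $d(x',Sx')\le\rho\psi_n$, (2.1) gives

$$e_{n+1}\le(1-\psi_n)e_n+\psi_n\big[d^2(\phi u_n,x)-d^2(\phi u_n,Su_n)\big]+7\rho\psi_n.$$

By (2.2) and $d(x,Su_n)\le d(x,u_n)+t$, the bracket is at most

$$d^2(\phi x,x)-d^2(\phi x,Su_n)+2\xi A_n+2\rho.$$

By (4.2) and $d^2(x,Su_n)\ge A_{n+1}-2\psi_n$, this is at most

$$(2\xi-1)A_n+(A_n-A_{n+1})/t+4\rho.$$

Put $E_n=e_n+\psi_nA_n/t$. Using $|A_n-e_n|\le4\rho$, $0\le E_n-e_n\le\rho$ and $\psi_{n+1}\le\psi_n$, we find

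$$E_{n+1}\le(1-\sigma\psi_n)E_n+16\rho\psi_n.$$

Apply Lemma 2.3 from the first index $m$ with $\psi_m\le\rho t$. There $\psi_m\ge\rho t/2$ and $E_m\le2$. For $n\in B_k$, we obtain

$$e_n\le2(2\eta/\rho)^\sigma+16\rho/\sigma\le0.09\,\varepsilon^2.$$

Consequently, the regular blocks belonging to one interval from Step 1 form a single interval on which $(u_n)$ has diameter at most $0.6\varepsilon+2\rho<\varepsilon$.

*Step 3: the remaining blocks.* At most $3\Pi+3$ blocks with $k\le k_*$ are not regular. For $l\ge1$, put $\Delta_j=d(u_j,u_{j+l})$. By (2.3),

$$\Delta_{j+1}\le(1-\sigma\psi_j)\Delta_j+l\psi_j\psi_{j+l}.$$

Apply Lemma 2.3 with $\beta=\rho$ and $m+1=\lceil l/\rho\rceil$. If $l\le\eta(n+1)$, it gives

$$d(u_n,u_{n+l})\le(2\eta/\rho)^\sigma+\rho/\sigma<\varepsilon.$$

On each block, $n+1$ varies by a factor of at most $1/\eta$. So the block splits into at most $\lceil\log(1/\eta)/\log(1+\eta)\rceil\le\eta^{-2}$ intervals on which $(u_n)$ has diameter less than $\varepsilon$.

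Since $k_*$ was arbitrary,

$$N_\varepsilon(u)\le\Pi+(3\Pi+3)\eta^{-2}\le\rho^{-C'/\sigma}$$

for an absolute constant $C'$. Finally, $1/\rho\le(2/(\sigma\varepsilon))^8$. □

**Remark 4.1** If $\mathcal K$ is unbounded and $p\in\Lambda$, apply the theorem to the part of $\mathcal K$ within distance $\max\{d(u_0,p),d(\phi p,p)/(1-\xi)\}$ of $p$. This set is invariant under $S$ and $\phi$.

**Remark 4.2** Let $N$ be the integer part of the bound (4.1), and let $F:\mathbb N\to\mathbb N$ satisfy $F(n)\ge n$. Then $(u_n)$ has diameter less than $\varepsilon$ on one of the intervals $[F^j(0),F^{j+1}(0)]$ with $j\le N$. Thus polynomially many iterations of $F$ give a rate of metastability. The rates in [13] cover more general spaces, contractions and weights, but use a nested recursion.

## 5 Illustrations and lower bounds

**Example 5.1** Take $\mathcal K=[-1,1]$, $Su=-u$, $\phi(u)=-\xi u$ and $u_0=1$, with $0<\xi<1$. The iteration of Theorem 4.1 becomes $u_{n+1}=-(1-(1-\xi)\psi_n)u_n$. The signs alternate, and $|u_n|$ is asymptotic to a positive multiple of $n^{-(1-\xi)}$. Hence $N_\varepsilon(u)\ge c_\xi\varepsilon^{-1/(1-\xi)}$ for small $\varepsilon$. For this iteration, the exponent in (4.1) therefore has the optimal order.

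**Example 5.2** Regard $E=L^2((0,\infty);\mathbb C)$ as a real Hilbert space. For $L>1$, put

$$\theta=\arcsin(1/L),\qquad\alpha=2\theta/\pi\le1/L,\qquad F_Lx=iLe^{-i\theta}x.$$

Then $\langle F_Lx,x\rangle=\|x\|^2$ and $\|F_Lx\|=L\|x\|$. We use the classical helix [20]

$$\zeta_t(y)=c\,(e^{ity}-1)\,y^{-(1+\alpha)/2},\qquad0\le t\le1.$$

Recall that

$$\int_0^\infty(1-e^{ity})y^{-1-\alpha}\,dy=\frac{\Gamma(1-\alpha)}\alpha|t|^\alpha e^{-i\theta\operatorname{sgn}t}.$$

We can therefore choose $c>0$ so that $\|\zeta_s-\zeta_t\|=|s-t|^{\alpha/2}$. For $s\ge t$, the same formula shows that $\int\zeta_t\,\overline{(\zeta_s-\zeta_t)}$ is a real multiple of $e^{i\theta}$. Hence $\langle F_L\zeta_t,\zeta_s-\zeta_t\rangle=0$.

For $r>0$ and $N\ge1$, put $z_k=r\zeta_{k/N}$, and let $D_k$ be the hull of $z_k,\dots,z_N$. This is an equilibrium chain for $\langle F_Lu,v-u\rangle$. It lies in the ball of radius $r$ and makes $N$ steps, each of length at least $rN^{-1/(2L)}$.

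We now show that every convergent method can be forced to follow a prescribed chain. A *method* is a deterministic procedure that knows $\mathcal K$ and $g$ and outputs a sequence $(u_n)$, evaluating $S$ finitely many times before each output. Its memory and computation are unrestricted. It is *correct* if $u_n$ converges in norm to the solution of (1.2) for every firmly nonexpansive $S:\mathcal H\to\mathcal H$ with $\emptyset\ne\operatorname{Fix}S\subset\mathcal K$.

**Lemma 5.1** *Let $\mathcal H=\mathbb R\times\mathcal H'$, and let $D_0\supset D_1\supset\cdots$ be nonempty bounded closed convex subsets of $\mathcal H'$. Suppose that $[0,\tau]\times D_0\subset\mathcal K$ for some $\tau>0$, and that $(s,z_k)$ is the unique equilibrium of $g$ on $\{s\}\times D_k$ for all $s\in[0,\tau]$ and all $k$. Given a correct method and numbers $\delta_k>0$, there is a firmly nonexpansive $S$ with $\emptyset\ne\operatorname{Fix}S\subset\mathcal K$ for which*

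$$\|u_{n_k}-(s,z_k)\|\le\delta_k\quad\forall k$$

*holds for some $s$ and some $n_0<n_1<\cdots$.*

*Proof* Take $s\in[0,\tau]$ and a nondecreasing sequence $(k_j)_{j\ge1}$ of nonnegative integers. Let $I_j$ be the closed interval of length $2^{-j}$ with left endpoint $2^{-j}\lfloor2^js\rfloor$. Define

$$h_j(t,x)=\max\{\operatorname{dist}(t,I_j),\,2^{-j}\operatorname{dist}(x,D_{k_j})\},\qquad S=\sum_{j\ge1}2^{-j}\operatorname{prox}_{2^{-j}h_j}.$$

The common fixed point set of these proximal mappings is $\{s\}\times\bigcap_jD_{k_j}$, which is nonempty by weak compactness. So $S$ is firmly nonexpansive and has exactly this fixed point set.

Suppose that $t\ne s$. For all $j$ beyond a threshold independent of $(k_j)$, the first term of the maximum dominates near $(t-2^{-j}\operatorname{sgn}(t-s),x)$ and is affine there. Thus

$$\operatorname{prox}_{2^{-j}h_j}(t,x)=(t-2^{-j}\operatorname{sgn}(t-s),x).$$

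Hence $S(t,x)$ is determined by one sign and finitely many of the $I_j$ and $k_j$. In particular, a given query $(t,x)$ has only countably many possible answers as $s\ne t$ and $(k_j)$ vary.

Collect, over all runs, the queries made up to and including the first one whose real coordinate equals the parameter $s$ of that run. By induction on the number of queries, this collection is countable. Fix $s$ different from all its real coordinates. For this $s$, no query has real coordinate $s$, whatever $(k_j)$ is. So every finite part of a run depends on only finitely many $k_j$.

Start with $k_j\equiv0$. By correctness, some output $u_{n_0}$ is within $\delta_0$ of $(s,z_0)$. Freeze an initial segment of $(k_j)$ that determines the run up to that output, and set all later $k_j$ equal to $1$. Some later output is now within $\delta_1$ of $(s,z_1)$. Freeze a longer segment, set the remaining $k_j$ equal to $2$, and continue. The limiting sequence $(k_j)$ defines the required $S$. □

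**Theorem 5.1** *In each part below, there are a Hilbert space, a set $\mathcal K$ and a strongly monotone bifunction $g$ satisfying* (G1)–(G3) *with $\gamma=1$ that have the stated properties. All mappings $S$ are firmly nonexpansive, with $\emptyset\ne\operatorname{Fix}S\subset\mathcal K$.*

(i) *Given $\kappa\ge1$, $g$ satisfies* (L) *with $\lambda=\kappa$, and $R\le3\kappa$ on $\mathcal K$. For every correct method and every $\varepsilon\le1/2$, some $S$ forces*

$$N_\varepsilon(u)\ge\lfloor(2\varepsilon)^{-4\kappa}\rfloor.$$

(ii) *$g$ satisfies* (B) *with $M=1$. For every correct method and every $\varepsilon\le1/16$, some $S$ forces*

$$N_\varepsilon(u)\ge4^{\lfloor1/(8\varepsilon)\rfloor}.$$

(iii) *Given a nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)/t\to\infty$ as $t\downarrow0$, $g$ satisfies* (B) *and*

$$g(u,w)\le g(u,v)+g(v,w)+\omega(\|u-v\|)\|v-w\|. \tag{5.1}$$

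*For every correct method there is a single $S$ such that $\limsup_{\varepsilon\downarrow0}\varepsilon^pN_\varepsilon(u)=\infty$ for every $p$.*

*Proof* In each case $g(u,v)=\langle Fu,v-u\rangle$, where $F$ is a direct sum of the identity on $\mathbb R$ and operators from Example 5.2. Thus

$$g(u,v)+g(v,u)=-\|u-v\|^2,\qquad g(u,w)-g(u,v)-g(v,w)=\langle Fu-Fv,w-v\rangle.$$

The operator $F$ will be bounded on $\mathcal K$. It is continuous in each summand, so $g(u,v)=\langle Fu,v\rangle-\|u\|^2$ is continuous in $u$. By Lemma 5.1 with tolerances at most $\varepsilon/2$, any $N$ steps of length at least $2\varepsilon$ in a chain force $N_\varepsilon(u)\ge N$. Finite chains are extended by repeating their last term.

(i) Take $\mathcal H=\mathbb R\oplus E$, $F=I\oplus F_{2\kappa}$ and $\mathcal K=[0,1]\times\{\|x\|\le1\}$. Since $F$ is $2\kappa$-Lipschitz, (L) holds with $\lambda=\kappa$. Also $R(w)\le\|Fw\|\le3\kappa$. Use Example 5.2 with $r=1$ and $N=\lfloor(2\varepsilon)^{-4\kappa}\rfloor$.

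(ii) Take $\mathcal H=\mathbb R\oplus E\oplus E\oplus\cdots$, with summands numbered $m=1,2,\dots$. Put

$$F=I\oplus F_2\oplus F_3\oplus\cdots,\qquad\mathcal K=\Big\{x:\sum_mm^2\|x_m\|^2\le1\Big\}.$$

Then $\|Fx\|\le1$ on $\mathcal K$. Use Example 5.2 in the summand $m=\lfloor1/(8\varepsilon)\rfloor$, with $r=1/(2m)$ and $N=4^m$. Its steps have length at least $1/(4m)\ge2\varepsilon$, and Lemma 5.1 applies with $\tau=1/2$.

(iii) Keep $\mathcal H$ and $F$ from (ii). Choose $0<r_m\le2^{-m}$ such that $\omega(t)\ge2^mt$ for $t\le2r_m$. Put $\mathcal K=\{x:\|x_m\|\le r_m\ \forall m\}$. For $x,y\in\mathcal K$,

$$m\|x_m-y_m\|\le m2^{-m}\omega(\|x-y\|).$$

Since $\sum m^24^{-m}<1$, we obtain (5.1), and also (B) with $M=1$.

For $m\ge2$, put $\varepsilon_m=r_mN_m^{-1/(2m)}/2$, where $N_m$ is so large that

$$N_m\ge(2/r_m)^mN_m^{1/2}=\varepsilon_m^{-m}.$$

In the $m$th summand, take the chain of Example 5.2 with parameters $r_m$ and $N_m$. Form products of the sets of these chains, advancing first through summand $2$, then through summand $3$, and so on. The equilibrium on a product consists of the equilibria on its factors. Lemma 5.1 now gives one $S$ with $N_{\varepsilon_m}(u)\ge\varepsilon_m^{-m}$ for every $m\ge2$. □

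**Remark 5.1** Theorems 3.3 and 5.1 determine, for deterministic methods in Hilbert space, the order of the least possible worst-case number of fluctuations as $\varepsilon\downarrow0$. It is $\varepsilon^{-\Theta(\kappa)}$ under (L), and $\exp\Theta(M/(\gamma\varepsilon))$ under (B). With $\omega(t)=2\lambda t$, inequality (5.1) implies (L). By part (iii), no modulus with $\omega(t)/t\to\infty$ can take its place.
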